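# Geometry Identification from Receptor Saturation in Synaptic DMC

Claude

*Autonomous unpublished manuscript*

**Abstract**—In synaptic diffusive molecular communication (DMC), the received signal is a single function of time, the number of bound receptors. In a flat cleft with uniform, non-saturating receptors, it is independent of the lateral shape of the cleft and of the lateral release position. We prove that saturation makes both identifiable. We consider the deterministic three-dimensional model with one release site, first-order degradation, a saturation boundary condition, and a known diffusion coefficient. Among flat clefts with uniform receptors, the exact responses to arbitrarily weak pulse trains on an arbitrarily short time interval determine the cleft and the release site up to a rigid motion. They also determine the number of receptors and all rate constants. The same holds for general piecewise smooth clefts with an interior release site, a real-analytic postsynaptic membrane, and a line of sight to the nearest receptors, provided that the membrane is known to be planar or a nondegeneracy condition holds. If no symmetry of the cleft fixes the release site, a nonuniform receptor density is also determined within the line-of-sight radius. The results concern uniqueness from noise-free data; we do not prove stability.

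## I. Introduction

In diffusive molecular communication (DMC), messages are carried by molecules that move by Brownian motion. The chemical synapse is a natural example. Neurotransmitters (NTs) leave a release site, cross the synaptic cleft, and bind reversibly to receptors on the postsynaptic membrane. Since the receptors are finite in number, they can saturate, and this affects transmission at some synapses [1].

Although the cleft is three-dimensional, the transmitter controls only a release rate and the receiver observes only a total count. It is therefore natural to ask how much of the geometry matters to the channel. For a cuboid cleft with uniform, non-saturating receptors, the channel reduces exactly to one dimension [2]. Lotter, Schäfer, Zeitler, and Schober [3] modeled saturation by a nonlinear boundary condition. They observed that the exact reduction depends on the absence of saturation, and they kept it as an approximation supported by simulations. This leaves open which geometric features a saturating channel retains.

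Related models of synaptic transmission start from a given geometry. In [4], the model of [3] is supplemented by a steady-state analysis and a statistical signal model. In [5], the synaptic current is estimated as a function of the release position and other geometric parameters.

Recovering a geometry from signals is a classical inverse problem. The spectrum of a drum does not determine its shape [6], [7], but the spectrum together with the nonlinear interaction coefficients of its modes does [8]. For the linear heat equation, a source and a measurement on an open set determine a manifold [9]. Kurylev, Lassas, and Uhlmann [10] showed that nonlinearity can be used as a tool for reconstruction. The results closest to ours are [11], [12], and [13]. There, a nonlinear equation is observed at one point, or through one fixed measure, and a metric or a potential is recovered. In these works, however, the excitation varies in space over an open set. A synapse with one release site offers no spatial freedom at either end of the channel.

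In this work, we show that the scalar input–output map of a saturating synapse still determines the three-dimensional cleft, the release site, and the rate constants. We assume exact data, a known diffusion coefficient, and the geometric conditions A1–A4 below. We also require that the postsynaptic membrane is known to be planar or that the synapse is nondegenerate. For flat clefts with uniform receptors, which include the cuboid of [3], this settles the question completely. Without saturation, all lateral shapes give the same channel. With saturation, only congruent ones do. To our knowledge, this is the first uniqueness theorem for a general three-dimensional diffusion domain with a single scalar input and a single scalar output.

The proof rests on an expansion in the inverse release rate. Its first term yields the collection of impulse responses seen by the individual receptors, without their positions. Competition between receptors enters in the third term and yields the distances between neighboring receptors. Together, these fix a piece of the membrane in space, and unique continuation gives the rest of the cleft.

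Section II specifies the model, and Section III derives the expansion. Section IV extracts geometric information from its coefficients. Section V contains the main theorem and its consequences, and Section VI concludes.

## II. System Model

### A. Assumptions

A *synapse* consists of a cleft $\Omega\subset\mathbb R^3$, a release site $x_0$, a postsynaptic membrane $F\subset\partial\Omega$, a receptor density $\rho$, and positive constants $D,\kappa,\kappa_d,\kappa_e$ for diffusion, binding, dissociation, and degradation. We make the following assumptions.

- **A1)** $\Omega$ is a bounded, connected Lipschitz domain. Its boundary is smooth outside a closed set of finite length, the *edges*.
- **A2)** $F$ is a connected, relatively open, real-analytic part of $\partial\Omega$. The density $\rho\ge0$ is bounded and continuous on $F$ and zero elsewhere.
- **A3)** Either $x_0\in\Omega$ (*interior release*), or $F$ is planar, $x_0\in\partial\Omega\setminus\overline F$, and $\partial\Omega$ coincides near $x_0$ with a plane parallel to $F$ (*membrane release*).
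- **A4)** For some $R\in(0,\infty]$, $\rho$ is not identically zero on $F^R=\{y\in F:|y-x_0|<R\}$. For every $y\in F^R$, the open segment from $x_0$ to $y$ lies in $\Omega$ and is not tangent to $F$ at $y$.

A1 admits nonconvex clefts and obstacles. A2 requires analyticity only of the postsynaptic membrane and allows clustered receptors. A3 covers the release model of [3]. A4 holds with $R=\infty$ for every convex cleft that carries receptors.

A *flat cleft* is a synapse with $\Omega=(0,a)\times S$, $F=\{a\}\times S$, constant $\rho>0$, and $x_0=(0,y_0)$. Here, $S$ is a bounded, connected, piecewise smooth Lipschitz domain in the plane, and $y_0\in S$. Every flat cleft satisfies A1–A4.

### B. Received Signal

Let $c$ be the NT concentration and $b$ the local fraction of bound receptors. Both are zero before release begins, and

$$\partial_tc=D\Delta c-\kappa_ec+q\,\delta_{x_0}\quad\text{in }\Omega,\tag{1}$$

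$$-D\partial_nc=\rho\,\partial_tb\quad\text{on }\partial\Omega,\qquad \partial_tb=\kappa(1-b)c-\kappa_db\quad\text{on }F.\tag{2}$$

Here, $\partial_n$ is the outward normal derivative, and the input $q$ is a nonnegative, locally finite measure on $[0,\infty)$. Let $\sigma$ be surface measure, $d\mu=\rho\,d\sigma$, and $C^*=\mu(F)$. The received signal is

$$B(t)=\int_F b(t,y)\,\mu(dy).\tag{3}$$

Equation (2) is the local form of the saturation boundary condition in [3]. The one-dimensional model of [3], with $\kappa_a=\kappa\rho$, results when the release in a flat cleft is spread uniformly over the presynaptic face.

We call two synapses *indistinguishable* if, for some $T,\varepsilon>0$, their signals agree on $[0,T]$ for every finite pulse train $q=\sum_lN_l\delta_{t_l}$ with $N_l\ge0$ and $\sum_lN_l\le\varepsilon$. Rigid motions include reflections.

### C. Diffusion Kernel

Let $P_t(x,y)$ be $|\Omega|$ times the heat kernel of $D\Delta-\kappa_e$ with reflecting boundary, and let

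$$w(s,y)=\int_0^\infty e^{-st}P_t(x_0,y)\,dt.$$

We use the following standard facts. The letter $C$ denotes constants that may change from line to line.

**H1)** For $t>0$, $P_t$ is positive and continuous on $\overline\Omega\times\overline\Omega$. Its eigenfunction expansion converges absolutely and uniformly for $t$ bounded away from zero, and $e^{\kappa_et}P_t\to1$ uniformly as $t\to\infty$. It is holomorphic in $\operatorname{Re}t>0$, and for $|\arg t|\le\pi/4$ [14, Chs. 2–3], [15],

$$|P_t(x,y)|\le C(1+|t|^{-3/2})\exp\Big(-\kappa_e\operatorname{Re}t-\frac{|x-y|^2}{C|t|}\Big).\tag{4}$$

**H2)** As $t\downarrow0$, $-4Dt\log P_t(x,y)$ tends to the squared geodesic distance from $x$ to $y$ in the cleft. This is Varadhan's formula [16]. It extends to boundary points by the parabolic Harnack inequality [15].

**H3)** Fix $y\in F$. If $y'\in F$ and $(y'-y)/\sqrt t\to\eta$ as $t\downarrow0$, then

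$$t^{3/2}P_t(y,y')\to2|\Omega|(4\pi D)^{-3/2}e^{-|\eta|^2/(4D)}.$$

This is the local half-space approximation at a smooth boundary point [17].

**H4)** For $s\ge0$, $w(s,\cdot)$ is real-analytic on $F$. Away from $x_0$, it is smooth up to the smooth part of $\partial\Omega$ [18, Ch. 6].

A synapse is *degenerate* if, at every point of $F$, the tangential gradients of the functions $w(s,\cdot)$, $s\ge0$, span at most a line. An example is a rotationally symmetric cleft with release on the axis.

A synapse is nondegenerate whenever its Neumann eigenvalues are simple and no eigenfunction vanishes at $x_0$. Indeed, the response $t\mapsto P_t(x_0,y)$ then determines the values of all eigenfunctions at $y$, and hence $y$. In a degenerate synapse, the response is the same at all points of some curve in $F$.

## III. Feedback Model

### A. Integral Representation

Set $u=1-b$, $\bar c=|\Omega|c$, and $k=\kappa/|\Omega|$. On $C(\overline F)$, with the supremum norm, define

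$$(\mathcal P_tf)(y)=\int_FP_t(y,y')f(y')\,\mu(dy').$$

By (4), $\|\mathcal P_t\|\le C(1+t^{-1/2})e^{-\kappa_et}$, which is integrable on $(0,\infty)$. As in [3], we treat binding as feedback around a linear channel. Thus, we interpret (1) and (2) in their integral form

$$\bar c(t)=h_q(t)+\int_0^t\mathcal P_\tau\,\partial_tu(t-\tau)\,d\tau,\tag{5}$$

$$\partial_tu=\kappa_d(1-u)-k\bar cu,\qquad u(0)=1,\tag{6}$$

where $h_q(t,y)=\int_{[0,t)}P_{t-\tau}(x_0,y)\,q(d\tau)$. Since $x_0\notin\overline F$, the function $h_q$ is continuous.

**Lemma 1.** *Equations (5) and (6) have a unique global solution, and it satisfies $0\le u\le1$ and $\bar c\ge0$. On bounded time intervals, it depends continuously on $h_q$.*

*Proof.* First replace $\bar c$ in (6) by its positive part. We obtain a Volterra equation for $\partial_tu$ with an integrable kernel and a locally Lipschitz nonlinearity. Contraction gives local existence, uniqueness, and continuous dependence.

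The modified equation (6) implies $0\le u\le1$ and $\partial_tu\le\kappa_d$. Hence $\bar c\le h_q+C$ by (5). This bounds $\partial_tu$ from below on bounded intervals, so the solution is global.

Now write $\partial_tu=\beta-\alpha\bar c$ with the bounded functions $\beta=\kappa_d(1-u)\ge0$ and $\alpha=ku\mathbf 1_{\{\bar c>0\}}\ge0$. Then (5) is the integral form of a linear heat equation with a nonnegative Robin coefficient and nonnegative sources. If the release is smoothed, testing with the negative part of the solution shows that the solution is nonnegative. Continuous dependence on $h_q$ removes the smoothing. Thus $\bar c\ge0$, and the modification has no effect. The same contraction argument gives uniqueness for the original equations. ∎

### B. Continuation to Strong Releases

A *multitone* is a function

$$\theta(t)=1+\sum_{l=1}^n\big(\epsilon_le^{\mathrm i\omega_lt}+\overline{\epsilon_l}\,e^{-\mathrm i\omega_lt}\big),\qquad\omega_l\in\mathbb R,\quad\sum_l|\epsilon_l|<\tfrac12.\tag{7}$$

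**Lemma 2.** *Indistinguishable synapses produce the same signal at all times for every input $q=M\theta(t)\,dt$, where $M>0$ and $\theta$ is a multitone.*

*Proof.* For small $M$ and $t\le T$, approximate $q$ by pulse trains. The functions $h_q$ converge uniformly, so Lemma 1 applies.

It remains to show that $B(L)$ is real-analytic in $(M,L)\in(0,\infty)^2$. We rescale time as in [19]. For $0\le t\le1$, the function $v(t)=(\partial_tu)(Lt)$ solves $v=\kappa_d(1-u_L)-kc_Lu_L$, where

$$u_L(t)=1+L\int_0^tv,\qquad c_L(t)=L\int_0^t\Big[MP_{L\tau}(x_0,\cdot)\,\theta(L(t-\tau))+\mathcal P_{L\tau}v(t-\tau)\Big]d\tau.$$

This equation in $C([0,1]\times\overline F)$ is polynomial in $v$. By H1, it is holomorphic in $(M,L)$ near the positive quadrant. Its derivative in $v$ is the identity plus a Volterra operator with an integrable kernel bound, and is therefore invertible. The analytic implicit function theorem and uniqueness show that $v$ is analytic in $(M,L)$. Hence so is $B(L)=\int(1-u_L(1))\,d\mu$. ∎

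### C. Expansion in Deep Saturation

For a multitone $\theta$ and $t\in\mathbb R$, let

$$H(t,y)=\int_0^\infty P_\tau(x_0,y)\,\theta(t-\tau)\,d\tau.$$

This function is bounded away from zero, and it is bounded together with each of its time derivatives. Define

$$u_1=\frac{\kappa_d}{kH},\qquad u_2=-\frac{(\partial_t+\kappa_d)u_1}{kH},\tag{8}$$

$$u_3=-\frac{(\partial_t+\kappa_d)u_2}{kH}-\frac{u_1}{H}\int_0^\infty\mathcal P_\tau\,\partial_tu_1(t-\tau)\,d\tau,\tag{9}$$

and set $U_n(t)=\int u_n(t,y)\,\mu(dy)$.

**Lemma 3.** *For $q=M\theta(t)\,dt$ and all large $M$,*

$$\limsup_{t\to\infty}\Big|B(t)-C^*+\sum_{n=1}^3M^{-n}U_n(t)\Big|\le CM^{-4},\tag{10}$$

*with $C$ independent of $M$. Indistinguishable synapses have the same $C^*$ and, for every multitone, the same $U_1$, $U_2$, and $U_3$.*

*Proof.* We first show that $\bar c$ is eventually of order $M$. The proof of Lemma 1 gives $\bar c\le CM$. Hence $\phi=\kappa_d-\partial_tu$ satisfies $0\le\phi\le CM$. At each point of $\overline F$, its integral over a unit time interval is at most $\kappa_d+1$.

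Split $\int_0^t\mathcal P_\tau\phi(t-\tau)\,d\tau$ at $\tau=\delta\le1$. Small lags contribute at most $CM\delta^{1/2}$. For larger lags, $P_\tau\le C\delta^{-3/2}e^{-\kappa_e\tau}$, so they contribute at most $C\delta^{-3/2}$. Taking $\delta=M^{-1/2}$ gives $\bar c\ge h_q-CM^{3/4}$. Since $h_q-MH\to0$ as $t\to\infty$, we obtain, for each large $M$ and all sufficiently large $t$,

$$M/C\le\bar c\le CM.\tag{11}$$

Next, let $\tilde u=\sum_{n=1}^3M^{-n}u_n$ and $\tilde c=MH+\int_0^\infty\mathcal P_\tau\partial_t\tilde u(t-\tau)\,d\tau$. By (8) and (9), the terms of orders $1$, $M^{-1}$, and $M^{-2}$ cancel in the residual

$$\mathcal R=\partial_t\tilde u-\kappa_d(1-\tilde u)+k\tilde c\tilde u.$$

Thus $\|\mathcal R\|\le CM^{-3}$. The error $E=u-\tilde u$ solves

$$\partial_tE+(\kappa_d+k\bar c)E=-k\tilde u(\bar c-\tilde c)-\mathcal R.\tag{12}$$

Let $E_0$ and $E_1$ be the upper limits of $\|E(t)\|$ and $\|\partial_tE(t)\|$ as $t\to\infty$. Both are finite. By (5), $\limsup\|\bar c-\tilde c\|\le CE_1$. The right-hand side of (12) is therefore asymptotically bounded by $J=C(E_1/M+M^{-3})$.

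Integrating (12) and using (11) gives $E_0\le CJ/M$. Substituting back into (12) gives $E_1\le CME_0+J\le CJ$. For large $M$, it follows that $E_1\le CM^{-3}$ and $E_0\le CM^{-4}$. This proves (10).

Finally, each $U_n(t)$ is a continuous function of the phases $e^{\mathrm i\omega_lt}$. Choose $t_m\to\infty$ along which all phases tend to one. For two indistinguishable synapses, apply (10) at times $t+t_m$ and use Lemma 2. Their values of $C^*-\sum_nM^{-n}U_n(t)$ then differ by $O(M^{-4})$, so all four coefficients agree. ∎

## IV. Identification from the Expansion

Throughout this section, we fix two indistinguishable synapses with the same $D$. We index them by $j=1,2$ and write $x_j$ for their release sites. A quantity is *common* if it is the same for both.

### A. Impulse Responses and Rate Constants

The *profile* of $y\in\overline F$ is the normalized impulse response

$$\zeta(y):\ t\mapsto P_t(x_0,y)/w(0,y).$$

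It is a probability density that is positive for all $t>0$. By H1, the set $Z=\zeta_1(\overline F_1)\cup\zeta_2(\overline F_2)$ is compact in the supremum norm, and its elements share an exponentially decaying bound. We write $\hat z$ for the Laplace transform of $z\in Z$.

We now read off intermodulation coefficients, as in the harmonic probing of Volterra systems [20] and in higher-order linearization [10].

**Lemma 4.** *The constants $\kappa_e$, $\kappa_d$, and $k$ and the image measure $\nu=\zeta_*\mu$ on $Z$ are common.*

*Proof.* Expand $U_1(0)$ in the amplitudes $\epsilon_l$ and their conjugates. The coefficient of $\epsilon_1\cdots\epsilon_n$ is

$$(-1)^nn!\int_Z\prod_{l=1}^n\hat z(\mathrm i\omega_l)\,\nu'(dz),\qquad\nu'=\frac{\kappa_d}{k}\,\zeta_*\Big(\frac{\mu}{w(0,\cdot)}\Big).$$

The functions $z\mapsto\hat z(\mathrm i\omega)$ are continuous, separate the points of $Z$, and form a family closed under conjugation. By the Stone–Weierstrass theorem, the nonzero measure $\nu'$ is common.

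In particular, the synapses share a profile. Its exponential decay rate is $\kappa_e$, which is therefore common. By H1, the function

$$\gamma(z)=\lim_{t\to\infty}e^{-\kappa_et}/z(t)$$

satisfies $\gamma(\zeta_j(y))=w_j(0,y)$. It is positive and continuous on $Z$. Hence $\gamma\nu'=(\kappa_d/k)\nu$ is common. Since $\nu$ has the common mass $C^*$, both $\kappa_d/k$ and $\nu$ are common.

A profile thus determines the unnormalized response:

$$w_j(s,y)=\gamma(z)\hat z(s),\qquad H_j(t,y)=H_z(t):=\gamma(z)(z*\theta)(t),\qquad z=\zeta_j(y).\tag{13}$$

It follows that $V(t)=\int H_z(t)^{-2}\,\nu(dz)$ is common. By (8),

$$U_2=-\frac{\kappa_d}{2k^2}V'-\Big(\frac{\kappa_d}{k}\Big)^2V.$$

For a single tone, the term of $V$ that is linear in the amplitude is $-4\operatorname{Re}\big[\epsilon_1e^{\mathrm i\omega_1t}\int\gamma^{-2}\hat z(\mathrm i\omega_1)\,d\nu\big]$. So $V$ is nonconstant for small nonzero $\omega_1$ and $\epsilon_1$. Hence $\kappa_d/k^2$ is common, and so are $k$ and $\kappa_d$. ∎

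### B. Coupling Between Receptors

The last term in (9) describes molecules that are taken up or released at one receptor and thereby affect another. It determines the diffusion kernel between profiles.

**Lemma 5.** *For every $t>0$, the image of the measure $P_t(y,y')\,\mu(dy)\,\mu(dy')$ under $\zeta\times\zeta$ is common.*

*Proof.* Let $\Pi_t$ be the difference of the two image measures. By H1,

$$\Pi_t=\sum_\lambda e^{-\lambda t}\,\Pi^\lambda,$$

where $\lambda\ge\kappa_e$ ranges over the union of the two Neumann spectra of $\kappa_e-D\Delta$. Split the Laplace transform $\hat\Pi(s)$ at $t=1$. The first part is entire, and the second equals $\sum_\lambda e^{-(s+\lambda)}\Pi^\lambda/(s+\lambda)$. Thus $\hat\Pi$ is meromorphic in the total variation norm, with residue $\Pi^\lambda$ at $-\lambda$. We show that every $\Pi^\lambda$ vanishes.

By Lemma 4 and (13), the first term in (9) has a common integral. Since $U_3(0)$ is common,

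$$\int_0^\infty\!\int_{Z\times Z}H_z(0)^{-2}\,\big(\partial_tH_{z'}^{-1}\big)(-\tau)\,\Pi_\tau(dz,dz')\,d\tau=0.$$

Set $s_l=\mathrm i\omega_l$. For $I\subset\{1,\dots,n\}$, let $s_I=\sum_{l\in I}s_l$ and

$$Q_I(z,z')=\gamma(z)^{-2}\gamma(z')^{-1}\prod_{l\notin I}\hat z(s_l)\prod_{l\in I}\hat z'(s_l),$$

where $\hat z'$ is the transform of $z'$. Taking the coefficient of $\epsilon_1\cdots\epsilon_n$ gives

$$\sum_{I\ne\emptyset}(n-|I|+1)!\,|I|!\;s_I\int Q_I\,d\hat\Pi(s_I)=0.\tag{14}$$

The left-hand side is meromorphic on $\{\operatorname{Re}s_l>-\kappa_e\text{ for all }l\}$, so (14) extends to that domain. Its poles lie on the hyperplanes $s_I=-\lambda$, which are distinct for distinct pairs $(I,\lambda)$. Take the residue at points lying on only one such hyperplane, and extend by continuity. Within the same domain, we obtain

$$\int Q_I\,d\Pi^\lambda=0\qquad\text{whenever }s_I=-\lambda.\tag{15}$$

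To remove the constraint on $s_I$, we spread it over many auxiliary tones. Choose arbitrary imaginary values $s_l$ for $l\notin I$ and for $l$ in a set $I_0$. Let $I$ consist of $I_0$ and $m>\lambda/\kappa_e$ further indices, each with $s_l=-(\lambda+s_{I_0})/m$. With the mean delay $\bar\tau(z')=\int tz'(t)\,dt$, we have

$$\hat z'\Big(-\frac{\lambda+s_{I_0}}m\Big)^m\longrightarrow e^{(\lambda+s_{I_0})\bar\tau(z')}\qquad(m\to\infty),$$

uniformly on $Z$. By (15), the measure $\gamma(z)^{-2}\gamma(z')^{-1}e^{\lambda\bar\tau(z')}\,\Pi^\lambda$ therefore annihilates all finite products, including the empty one, of the functions

$$\hat z(\mathrm i\omega)\qquad\text{and}\qquad e^{\mathrm i\omega\bar\tau(z')}\hat z'(\mathrm i\omega),\qquad\omega\in\mathbb R.$$

The first family determines $z$, and the second determines $z'$ up to a time shift. Every profile has support $[0,\infty)$, so no two distinct profiles are shifts of each other. The functions thus separate the points of $Z\times Z$, and the Stone–Weierstrass theorem gives $\Pi^\lambda=0$. ∎

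### C. Metric of the Membrane

For $z\in Z$, define $d(z)\ge0$ by $d(z)^2=\lim_{t\downarrow0}(-4Dt\log z(t))$. By H2, $d(\zeta_j(y))$ is the geodesic distance from $x_j$ to $y$. It is at least $|y-x_j|$, with equality along a line of sight.

Let $R=\min(R_1,R_2)$, with $R_j$ from A4. Then

$$F_j^R=\{y\in F_j:d(\zeta_j(y))<R\},\qquad d(\zeta_j(y))=|y-x_j|\ \text{ on }F_j^R.\tag{16}$$

Hence $\mu_j(F_j^R)=\nu(d<R)$ is common, and it is positive by A4. Let $m_j$ be the nonzero measure $|\Omega_j|\rho_j^2\,d\sigma$ restricted to $F_j^R$. Gradients on $F_j$ are tangential.

**Lemma 6.** *Let $\psi:Z\to\mathbb R$ be a Borel function such that $\psi_j=\psi\circ\zeta_j$ is smooth on $F_j^R$ for $j=1,2$. Then the maps*

$$Y_j(y)=\big(\zeta_j(y),\,|\nabla\psi_j(y)|^2\big)$$

*satisfy $(Y_1)_*m_1=(Y_2)_*m_2$.*

*Proof.* Let $\chi$ be a bounded Borel function on $Z$ that vanishes outside $\{d<R\}$, and let $\xi\in\mathbb R$. By Lemma 5, the following quantity is common:

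$$\sqrt t\iint\chi(\zeta_j(y))\cos\Big(\xi\,\frac{\psi_j(y')-\psi_j(y)}{\sqrt t}\Big)P_{j,t}(y,y')\,\mu_j(dy')\,\mu_j(dy).$$

In the inner integral, rescale $y'-y$ by $\sqrt t$. The bound (4) justifies dominated convergence in both integrals as $t\downarrow0$. By H3 and the continuity of $\rho_j$, the limit is

$$(\pi D)^{-1/2}\int\chi(\zeta_j(y))\,e^{-D\xi^2|\nabla\psi_j(y)|^2}\,m_j(dy).$$

The claim follows from the uniqueness of Laplace transforms. ∎

### D. Continuation Through the Cleft

The next lemma adapts the classical uniqueness argument for inverse obstacle problems, which goes back to Schiffer; see [21]. Some care is needed because $\Omega_1\cap\Omega_2$ may have an irregular boundary.

**Lemma 7.** *Suppose that both synapses have the same type of release in A3. Let $\Psi$ be a rigid motion with $\Psi(x_1)=x_2$ that maps a nonempty open set $U\subset F_1^R$ into $F_2^R$. If $\zeta_2\circ\Psi=\zeta_1$ on $U$, then $\Psi(\Omega_1)=\Omega_2$.*

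*Proof.* We may assume that $\Psi$ is the identity, and we write $x_0=x_1=x_2$. The clefts coincide in a small ball $K$ around $x_0$. For interior release, this is clear. For membrane release, both are locally bounded by the plane through $x_0$ parallel to $U$, and both lie on the side facing $U$ by A4.

Write $w_j=w_j(0,\cdot)$. This function is positive and solves $(\kappa_e-D\Delta)w_j=|\Omega_j|\delta_{x_0}$ with the Neumann condition. In particular,

$$\kappa_e\int_{\Omega_j}w_j=|\Omega_j|.\tag{17}$$

Fix $y\in U$. The open segment from $x_0$ to $y$ lies in both clefts, so near $y$ they lie on the same side of $U$. Let $W$ be the component of $\Omega_1\cap\Omega_2$ containing this segment. It also contains $K\cap\Omega_j$. By (13), $w_1$ and $w_2$ have the same Cauchy data on $U$. Holmgren's theorem and interior analyticity give $w_1=w_2=:w$ on $W\setminus\{x_0\}$.

Define $\mathcal A(f)=\int_W(D\nabla w\cdot\nabla f+\kappa_ewf)$. Let $\phi$ be smooth, supported in $K$, and equal to one near $x_0$. The weak equations for $w_1$ and $w_2$ give

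$$\mathcal A(\phi)=|\Omega_1|=|\Omega_2|.\tag{18}$$

We claim that $\mathcal A(1-\phi)=0$. Sets of finite length in $\mathbb R^3$ have zero $2$-capacity [22, Sec. 4.7]. Hence there are smooth functions $\eta$ that vanish near the edges of both clefts, with $1-\eta$ arbitrarily small in $H^1$. Let $\chi$ be smooth, zero on $[0,1]$, and one on $[2,\infty)$, and put $\chi_j(x)=\chi(\operatorname{dist}(x,\partial\Omega_j)/\delta)$.

Since $\partial W\subset\partial\Omega_1\cup\partial\Omega_2$, the restriction of $(1-\phi)\eta\chi_1\chi_2$ to $W$ has compact support in $W\setminus\{x_0\}$. Therefore $\mathcal A$ vanishes on it. On the support of $(1-\phi)\eta$, the Neumann condition and H4 give

$$\nabla w\cdot\nabla\chi_j=\nabla w_j\cdot\nabla\chi_j=O(1),$$

and this term is supported on a set of volume $O(\delta)$. Letting $\delta\to0$ yields $\mathcal A((1-\phi)\eta)=0$. Since $w$ is in $H^1$ away from $x_0$, letting $\eta\to1$ proves the claim.

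With (18), we obtain $\kappa_e\int_Ww=|\Omega_j|$. By (17) and positivity, $\Omega_j\setminus W$ is a null set for both $j$. Thus $\overline\Omega_1=\overline W=\overline\Omega_2$. A Lipschitz domain is the interior of its closure, so $\Omega_1=\Omega_2$. ∎

## V. Results

### A. Identifiability of the Synapse

**Theorem 1.** *Consider two indistinguishable synapses that satisfy A1–A4 and have the same diffusion coefficient and the same type of release. Suppose that at least one is nondegenerate, or that both postsynaptic membranes are planar. Then:*

*(a) They have the same $\kappa$, $\kappa_d$, $\kappa_e$, and $C^*$.*

*(b) There is a rigid motion $\Psi$ with $\Psi(\Omega_1)=\Omega_2$ and $\Psi(x_1)=x_2$.*

*(c) If the identity is the only rigid motion that preserves $\Omega_1$ and fixes $x_1$, then $\rho_2\circ\Psi=\rho_1$ almost everywhere on the part of $\partial\Omega_1$ at distance less than $R=\min(R_1,R_2)$ from $x_1$. For convex clefts, this holds on all of $\partial\Omega_1$.*

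*Proof.* Part (a) follows from (b), Lemmas 3 and 4, and $\kappa=k|\Omega|$. The difficulty in (b) and (c) is that many receptors may share one profile.

*Case 1: One synapse, say the first, is nondegenerate.*

*Step 1: Common coordinates.* Choose $s,s'\ge0$ such that, for $j=1$, the analytic map

$$f_j=\big(w_j(s,\cdot),\,w_j(s',\cdot)\big):F_j\to\mathbb R^2$$

has rank two somewhere, and hence almost everywhere. By (13), $f_j=f\circ\zeta_j$ for a single continuous map $f$ on $Z$. Thus $(f_2)_*\mu_2=(f_1)_*\mu_1$, and this measure is nonzero and absolutely continuous. By Sard's theorem and analyticity, $f_2$ also has rank two almost everywhere.

Cover the regular points of each $F_j^R$ by countably many open subsets on which $f_j$ is a diffeomorphism. Each pair of such sets defines a map $f_2^{-1}\circ f_1$. We call its restrictions to the components of its domain *branches*. There are countably many branches, and they are analytic. Every pair of regular points with the same profile lies on the graph of one of them.

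We call a branch $\Phi$ *exact* if $\zeta_2\circ\Phi=\zeta_1$ and $\Phi$ preserves the surface metric.

*Step 2: An exact branch exists.* For a unit vector $\mathbf v\in\mathbb R^2$, apply Lemma 6 with $\psi=\mathbf v\cdot f$. Then $|\nabla\psi_j|^2=\mathbf v^{\mathsf T}G_j\mathbf v$, where $G_j$ is the inverse metric tensor in the coordinates $f_j$. For a branch $\Phi$, let

$$A(\Phi,\mathbf v)=\{y:Y_2(\Phi(y))=Y_1(y)\}.$$

Suppose that this set has positive area. By (13) and H4, the identities

$$\zeta_2\circ\Phi=\zeta_1,\qquad\mathbf v^{\mathsf T}(G_2\circ\Phi-G_1)\mathbf v=0$$

then hold on the whole domain of $\Phi$. If this happens for three pairwise nonparallel vectors, then $G_2\circ\Phi=G_1$. Since $\Phi$ is the identity in the coordinates $f_j$, it is exact.

Each inexact branch thus excludes at most two directions. We can therefore fix $\mathbf v$ such that $A(\Phi,\mathbf v)$ is null for all inexact branches. Let $N_1$ be the union of these sets and the singular set of $f_1$. Let $N_2$ be the union of their images under the respective branches and the singular set of $f_2$. Both sets are null. For $y\in F_1^R\setminus N_1$ and $y'\in F_2^R\setminus N_2$,

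$$Y_1(y)=Y_2(y')\ \Longrightarrow\ y'=\Phi(y)\text{ for an exact branch }\Phi.\tag{19}$$

By Lemma 6, the two sets $Y_j(F_j^R\setminus N_j)$ have full measure for the same nonzero measure. They intersect, so an exact branch exists.

*Step 3: Exact branches are rigid motions.* We use the classical fact that a surface is locally fixed by its metric and its distance from a point. On $F_j^R$, write $y=x_j+\ell\,\pi_j(y)$ with $\ell=|y-x_j|$. By A4, $\pi_j$ is a local diffeomorphism into the unit sphere $\mathbb S^2$. The surface metric is

$$d\ell^2+\ell^2\,\pi_j^*g_{\mathbb S^2}.$$

An exact branch preserves this metric and, by (16), also $\ell$. Hence $\pi_2\circ\Phi\circ\pi_1^{-1}$ is a local isometry of the sphere, so it agrees locally with an orthogonal matrix $O$. By analyticity, $\Phi$ is the restriction of

$$\Psi(y)=x_2+O(y-x_1).$$

Lemma 7 now gives (b).

*Step 4: Receptor density.* Under the hypothesis of (c), only one rigid motion $\Psi$ satisfies (b). By Step 3, every exact branch is a restriction of it. For compact $K\subset F_1^R\setminus N_1$, Lemma 6 and (19) give

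$$m_1(K)\le m_1\big(Y_1^{-1}(Y_1K)\big)=m_2\big(Y_2^{-1}(Y_1K)\big)\le m_2(\Psi K).$$

By inner regularity, $\Psi_*m_1\le m_2$. The total masses agree, so the measures are equal. Since $|\Omega_1|=|\Omega_2|$, this proves (c).

*Case 2: Both synapses are degenerate, and both membranes are planar.*

Let $a_j>0$ be the distance from $x_j$ to the plane of $F_j$. Use polar coordinates in that plane, with radius $r$ measured from the foot of the perpendicular. By (16), on $F_j^R$,

$$(d\circ\zeta_j)^2=a_j^2+r^2,\qquad|\nabla(d\circ\zeta_j)|^2=1-\frac{a_j^2}{(d\circ\zeta_j)^2}.$$

Lemma 6 with $\psi=d$ gives $a_1=a_2$. Thus, points of $F_1^R$ and $F_2^R$ with the same profile have the same radius.

The profile is not locally constant on $F_j^R$, so some $w_j(s,\cdot)$ has a nonzero gradient on an open subset. By degeneracy, the whole profile is constant along its level curves there. These curves are therefore arcs of constant $r$. Hence the angular derivative of every $w_j(s,\cdot)$ vanishes on an open set and, by H4, on all of $F_j$.

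Cover each $F_j^R$, apart from the foot point, by countably many open polar rectangles contained in it. On each rectangle, the profile depends only on $r$. Since $\nu$ is common, $\mu_1$-almost every point of $F_1^R$ shares its profile with a point of $F_2^R$. Some pair of rectangles therefore has equal profiles on a set of radii of positive measure. By analyticity, the profiles agree on an interval of radii.

Choose a point in each of these rectangles, at one radius in this interval. Take a rigid motion that matches the release sites, the foot points, and these two points. Lemma 7 applies to it and gives (b). Different choices of the points give different motions, so the hypothesis of (c) cannot hold in this case. ∎

### B. Impact of Saturation on the One-Dimensional Reduction

**Corollary 1.** *Consider flat clefts with a fixed diffusion coefficient.*

*(a) If the factor $1-b$ is removed from (2), the response depends only on $a$, $\kappa\rho$, $\kappa_d$, and $\kappa_e$.*

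*(b) With saturation, two flat clefts are indistinguishable if and only if they have the same $a$, $\rho$, $\kappa$, $\kappa_d$, and $\kappa_e$, and their pairs $(S,y_0)$ are congruent.*

*(c) For every flat cleft and every constant release rate $M>0$, the stationary signal of the one-dimensional saturation model is strictly larger than that of (1)–(3).*

*Proof.* Part (a) follows by integrating (1) and (2) over $S$, as in [2] for the cuboid.

For (b), the stated conditions are clearly sufficient. Conversely, the motion in Theorem 1 maps a neighborhood of one release site to a neighborhood of the other. It therefore maps presynaptic face to presynaptic face, which identifies $a$ and $(S,y_0)$. Finally, $\rho=C^*/|S|$.

For (c), the net flux into the receptors vanishes in a stationary state. Let $w=w(0,\cdot)$ and $g(x)=kx/(\kappa_d+kx)$, and let $\langle\cdot\rangle$ denote the average over $F$. The two stationary signals are

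$$B_{\mathrm{3D}}=C^*\langle g(Mw)\rangle,\qquad B_{\mathrm{1D}}=C^*g(M\langle w\rangle).$$

Let $\varphi_n$, $n\ge0$, be orthonormal Neumann eigenfunctions of $-\Delta$ on $S$, with eigenvalues $\lambda_n$ and $\varphi_0$ constant. The $n$th coefficient of $w|_F$ is

$$\frac{|\Omega|\,\varphi_n(y_0)}{D\beta_n\sinh(a\beta_n)},\qquad\beta_n=\sqrt{\lambda_n+\kappa_e/D}.$$

The values $\varphi_n(y_0)$, $n\ge1$, cannot all vanish, since the heat kernel of $S$ from $y_0$ is not constant. Hence $w$ is nonconstant on $F$, and the strict concavity of $g$ gives $B_{\mathrm{3D}}<B_{\mathrm{1D}}$. ∎

The one-dimensional reduction is thus never exact for a point release. This is compatible with the close numerical agreement reported in [3], because the difference can be small when lateral diffusion is fast.

### C. Limits of Identifiability

The diffusion coefficient must be known in order to fix the length scale. Multiplying all lengths by $L$, $D$ by $L^2$, $\kappa$ by $L^3$, and $\rho$ by $L^{-2}$ leaves the signal unchanged.

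The restriction on boundary release in A3 cannot simply be dropped either. Consider the noncongruent cuboids

$$(-1,1)\times(0,3)\times(0,5)\qquad\text{and}\qquad(0,1)\times(-3,3)\times(0,5).$$

Give them the same constants and the same uniform receptor density on the top face, and release at $(0,0,1)$, which lies on a side wall of each. By mirror symmetry, each consists of two copies of $(0,1)\times(0,3)\times(0,5)$ driven by $q/2$. Their signals agree for every input.

Theorem 1 does not cover a pair of degenerate synapses when a membrane is curved. It also makes no claim about a nonuniform density beyond the radius $R$, or when a nontrivial symmetry of the cleft fixes the release site. We do not know whether these restrictions are necessary.

## VI. Conclusions

Under the hypotheses of Theorem 1, the total number of bound receptors, driven from a single site, determines the shape of the cleft, the release position, and the reaction kinetics. Saturation is essential for this. In a flat cleft, the linear channel contains no information about the lateral geometry, whereas the saturating channel determines it up to congruence.

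These conclusions apply to exact responses of the deterministic model. The proof uses analytic continuation and gives no error bound for noisy data. How many transmissions are needed to resolve a given geometric feature in the presence of molecular noise remains open.
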